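\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bu}{\mathbf u}\newcommand{\bz}{\mathbf z}
\newcommand{\by}{\mathbf y}\newcommand{\bp}{\mathbf p}
\newcommand{\cA}{\mathcal A}\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}\newcommand{\R}{\mathbb R}
\newcommand{\Ion}{I_{\rm ion}}\newcommand{\eps}{\varepsilon}

\title{Weak scalability without a coarse problem for the cardiac Bidomain equations: a one-sweep Schwarz solver and the limits of nearest-neighbor algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
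A time stepping scheme for the three-dimensional Bidomain equations is constructed that applies a one-level Schwarz preconditioner once per step. It has no coarse problem, no Newton or Krylov iteration and no global communication. It is analyzed on two families of growing domains: dilations of a fixed Lipschitz body with Lipschitz conductivities, and flat walls of fixed thickness whose fibers rotate parallel to the wall. The ionic model is globally Lipschitz, and resting tissue is excited by a transmembrane stimulus. On a fixed time interval, the computed transmembrane potential differs from that of the decoupled Backward Euler method by $O(\tau/H+\tau^2+\tau^2/H^2)$ times a norm of time differences of the membrane current. Here $\tau$ is the time step and $H$ the subdomain size. The constant is independent of the number of subdomains, of the mesh size and of the intracellular anisotropy. Two lower bounds are then proved for all algorithms with a bounded number of nearest-neighbor exchanges per step, on slabs with constant, unequally anisotropic conductivities. If the fibers are parallel to the wall and oblique to a lateral face, the order $\tau/H$ cannot be improved. If no principal axis is normal to the wall, no such algorithm converges uniformly in the size of the slab.
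\end{abstract}

\section{Introduction}
The purpose of this paper is to find out whether the Bidomain equations can be advanced in time, on arbitrarily many subdomains, without any global operation. The model couples a reaction-diffusion equation for the transmembrane potential with an elliptic constraint for the extracellular potential \cite{CPS}. Because of this constraint, the usual implicit, semi-implicit and explicit discretizations \cite{EB} all require a solve on the whole tissue at every step.

Scalable solvers carry out this solve with a coarse problem or a hierarchy of grids. Examples are multilevel Schwarz methods \cite{PS,MPS}, block preconditioners \cite{MNCT} and dual-primal methods \cite{Z}. Our starting point is the work of Huynh, Pavarino and Scacchi \cite{HPS}. They combine a decoupled Backward Euler method with Newton's method and with BDDC and FETI-DP deluxe preconditioners, and give a polylogarithmic condition number bound. In their weak scaling test, the local problem size, the time step and the time interval are fixed while the tissue grows. Each Newton step takes between 10 and 78 conjugate gradient iterations, each with a coarse solve and global inner products. Later work on monolithic schemes \cite{Hu} and on other non-linear solvers \cite{BHPS} retains global solves.

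The coarse space can be dropped for uniformly parabolic problems with $\tau\lesssim H^2$ \cite{Cai}, and non-iterative domain decomposition schemes exist for parabolic problems \cite{BLR,Vab}. One-level methods also scale on chains of subdomains that all touch a Dirichlet boundary \cite{CG}. Neither mechanism is available here: the elliptic constraint has no mass term, and the boundary is insulated. The one-level preconditioner used below is indeed not scalable (Remark \ref{rem:ns}).

Our main contribution is to show that the \emph{simulation} can be scalable although the preconditioner is not, and to find the limits of this phenomenon.
\begin{itemize}
\item Under assumptions (A1)--(A3) below on the geometry, the conductivities and the ionic model, one local sweep per step reproduces the implicit transmembrane potential to first order in $\tau$, uniformly in the number of subdomains (Theorem \ref{thm:main}). This holds for fixed $H$, on a fixed time interval, when the membrane current is regular in time. A backward error bound holds with a constant that is also independent of the final time.
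\item On certain slabs satisfying these assumptions, no algorithm with boundedly many neighbor exchanges per step is better than first order uniformly in the size of the slab (Theorem \ref{thm:low}(a)).
\item On certain slabs that violate only the assumption on the fiber direction, no such algorithm converges uniformly at all (Theorem \ref{thm:low}(b)).
\end{itemize}
The reason for the positive result is as follows. A local scheme cannot resolve the extracellular potential at wavelengths larger than about $r=H/\tau$. Lemma \ref{lem:screen} shows that these wavelengths contribute only $O(1/r)$ to the operator that acts on the transmembrane potential. The lower bound (a) shows that the boundary of the tissue really produces a contribution of this size.

Several ingredients are classical. Incomplete iteration from an extrapolated guess goes back to Douglas, Dupont and Ewing \cite{DDE}, who use spectrally equivalent preconditioners. Stabilization by a second time difference is the idea of the Du Fort--Frankel scheme and of Samarskii's regularization \cite{Sam}. Fictitious inertia in a constraint is the device of Car and Parrinello \cite{CP}. In electrocardiology, less frequent elliptic solves were tested in \cite{VAT}, and a hyperbolic Bidomain model was proposed on physical grounds in \cite{RG}. Our regularity argument combines Savar\'e's translation method \cite{Sav} with the mollifiers of Ern and Guermond \cite{EG}. To our knowledge, the estimates uniform in the size of the tissue and the two lower bounds are new.

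Section \ref{sec:model} states the model and the assumptions, and Section \ref{sec:num} describes the implicit discretization. The preconditioner and the new scheme are defined in Section \ref{sec:prec}. The error estimates are proved in Section \ref{sec:conv} and the lower bounds in Section \ref{sec:low}.

\section{The cardiac Bidomain model}\label{sec:model}
Let $u_i,u_e$ be the intra- and extracellular potentials, $v=u_i-u_e$, and $w$ the vector of gating and concentration variables, all measured from rest. We choose units in which the membrane capacitance per volume is one and the conductivity tensors satisfy $D:=D_i+D_e\le I$. Given a transmembrane stimulus $f$, the model is
\begin{equation}\label{bido}
\begin{cases}
\partial_tv-\operatorname{div}(D_i\nabla u_i)+\Ion(v,w)=f,\\
-\partial_tv-\operatorname{div}(D_e\nabla u_e)-\Ion(v,w)=-f,\\
\partial_tw=R(v,w)
\end{cases}\qquad\text{in }\Omega\times(0,T),
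\end{equation}
with $n^TD_{i,e}\nabla u_{i,e}=0$ on $\partial\Omega$ and $v=0$, $w=0$ at $t=0$. Weak scaling is described by a size parameter $L\ge1$.
\begin{itemize}
\item[(A1)] Let $k\in\{2,3\}$ and let $\omega\subset\R^k$ be a fixed bounded Lipschitz domain. If $k=3$, then $\Omega=L\omega$. If $k=2$, then $\Omega=L\omega\times(0,d)$ is a wall of fixed thickness $d$. We write $x'=(x_1,\dots,x_k)$ and $\nabla'$ for the gradient in $x'$.
\item[(A2)] The tensors are symmetric and measurable, with $D_i\ge0$, $D_e\ge\sigma I$ and $|\nabla'D_{i,e}|\le K/L$ for fixed $\sigma>0$ and $K\ge0$. If $k=2$, then $e_3$ is an eigenvector of $D_i(x)$ and $D_e(x)$ for every $x$.
\item[(A3)] $\Ion$ and $R$ vanish at the origin and are globally Lipschitz with constant $\Lambda$ for the norm $|v|+|w|$.
\end{itemize}
For $k=3$, (A2) allows any fixed Lipschitz fiber architecture that is dilated with the domain. For $k=2$, it allows any rotation of the fibers about the wall normal, as in the standard slab model. No positive lower bound on $D_i$ is required.

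Physiological ionic models are only locally Lipschitz. If the implicit solution of Section \ref{sec:num} stays in a compact set, the model can be modified outside that set so that (A3) holds, and that solution is unchanged. For such models, this boundedness is an assumption.

\section{Numerical methods}\label{sec:num}
{\bf a) Space discretization.}
Let $V_h$ be the isoparametric $Q_1$ space on a shape-regular, quasi-uniform mesh of $\Omega$ with maximal diameter $h\le1$, and let $I_h$ be the nodal interpolant. We denote the $L^2(\Omega)$ product and norm by $(\cdot,\cdot)$ and $\|\cdot\|$, and their lumped versions by $(\cdot,\cdot)_h$ and $\|\cdot\|_h$. We use three standard facts: the two norms are uniformly equivalent on $V_h$,
\[
\|\nabla z\|_{L^2(E)}\le C_Ih^{-1}\|z\|_{h,E}\quad(z\in V_h,\ E\text{ an element}),
\qquad
\|\nabla(z-I_hz)\|\le Ch\|\nabla^2z\|\quad(z\in H^2(\Omega)).
\]
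Set $a_{i,e}(u,z)=(D_{i,e}\nabla u,\nabla z)$ and $a=a_i+a_e$. For pairs $\bu=(u_i,u_e)\in V_h^2$ put $[\bu]=u_i-u_e$ and
\[
\cA(\bu,\bz)=a_i(u_i,z_i)+a_e(u_e,z_e),\quad
\cM(\bu,\bz)=([\bu],[\bz])_h,\quad
\cM_0(\bu,\bz)=(u_i,z_i)_h+(u_e,z_e)_h .
\]
Forms are identified with their matrices, and $\cA(\bu)$ means $\cA(\bu,\bu)$. On $V_h$ we use the norms
\[
\|z\|_V^2=\|z\|_h^2+a_i(z,z),\qquad \|\eta\|_{V'}=\max_{0\ne z\in V_h}(\eta,z)_h/\|z\|_V .
\]

{\bf b) Decoupled implicit time discretization.}
Throughout, $0<\tau\le1$ and $\tau\Lambda\le1/2$. All sequences, including the stimulus $f^n\in V_h$, vanish for $n\le0$. Non-linear functions are evaluated at the nodes. Define the residual
\[
\langle\operatorname{Res}^n(\bu;v,w),\bz\rangle=\big(v-[\bu]+\tau f^n-\tau\Ion([\bu],w),[\bz]\big)_h-\tau\cA(\bu,\bz).
\]
The decoupled Backward Euler method of \cite{MPS,HPS} computes $w^n$, and then $\bu^n$ and $v^n=[\bu^n]$, from
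\begin{equation}\label{impl}
w^n-\tau R(v^{n-1},w^n)=w^{n-1},\qquad \operatorname{Res}^n(\bu^n;v^{n-1},w^n)=0 .
\end{equation}
Since $\tau\Lambda\le1/2$, this determines $w^n$ and $v^n$ uniquely. We call them the \emph{implicit solution}.

\medskip
{\bf c) The reduced bilinear form.}
For $v\in V_h$, let $Uv\in V_h$ be the solution with zero mean of
\[
a(Uv,q)=-a_i(v,q)\qquad\forall q\in V_h ,
\]
and put $\cH v=(v+Uv,Uv)$. This pair is $\cA$-orthogonal to $\mathbf V_0=\{(q,q):q\in V_h\}$, so it minimizes $\cA$ among the pairs with $[\bu]=v$. Define $\ell(v,z)=\cA(\cH v,\cH z)$. Since $D_i\le\sigma^{-1}D_e$,
\begin{equation}\label{ell}
\cA(\bu,\cH z)=\ell([\bu],z),\qquad \tfrac\sigma2\,a_i(v,v)\le\ell(v,v)\le a_i(v,v).
\end{equation}
With $\partial x^n=(x^n-x^{n-1})/\tau$, the second equation of \eqref{impl} says that $\bu^n=\cH v^n$, up to a common constant, and
\begin{equation}\label{red}
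(\partial v^n,z)_h+\ell(v^n,z)=(f^n-\Ion(v^n,w^n),z)_h\qquad\forall z\in V_h .
\end{equation}

\section{A one-level preconditioner and the one-sweep scheme}\label{sec:prec}
\subsection{Weighted Schwarz preconditioner}
Let $H\ge h$. Let $\theta_1,\dots,\theta_N$ be functions whose supports, the subdomains, have diameter at most $C_\theta H$, and which satisfy on $\overline\Omega$
\[
\sum_j\theta_j(x)^2=1,\qquad \sum_j|\theta_j(x)-\theta_j(y)|^2\le C_\theta^2H^{-2}|x-y|^2 .
\]
One may take the products $\prod_{\alpha=1}^3c(x_\alpha/H-j_\alpha)$, $j\in\mathbb Z^3$, with $c(t)=\cos(\pi t/2)$ for $|t|\le1$ and $c(t)=0$ otherwise. Let $R_j$ restrict both potentials to the nodes where $\theta_j\ne0$, and let $W_j$ be the diagonal matrix of the values of $\theta_j$ there. We define
\[
P=\sum_{j=1}^NR_j^TW_j(R_j\mathcal BR_j^T)^{-1}W_jR_j,\qquad
\mathcal B=\cM+2\tau(\cA+\mu\cM_0),\qquad \mu=(C_IC_\theta/H)^2 .
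\]
Weights on both sides of the local solves are also used in \cite{HJN}. The quadratic partition of unity, familiar from the IMS localization formula, makes the mass term exact.

\begin{lemma}\label{lem:P}
$P$ is symmetric positive definite and $P^{-1}=\cM+\tau\cA+\tau\cG$, with
\begin{equation}\label{G}
0\le\cG\le3\cA+6\mu\cM_0 .
\end{equation}
\end{lemma}
\begin{proof}
Consider decompositions $\bu=\sum_jI_h(\theta_j\bu_j)$ with $\bu_j$ in the range of $R_j^T$. One of them is $\bu_j=I_h(\theta_j\bu)$. Hence $P$ is positive definite, and the usual additive Schwarz identity says that $P^{-1}(\bu)$ is the minimum of $\sum_j\mathcal B(\bu_j)$ over all decompositions.

For any decomposition, the Cauchy--Schwarz inequality at each node gives $\cM(\bu)\le\sum_j\cM(\bu_j)$, and likewise for $\cM_0$. On an element $E$, let $c_j$ be the value of $\theta_j$ at a fixed vertex, and write
\[
\bu=\sum_jc_j\bu_j+I_h\sum_j(\theta_j-c_j)\bu_j .
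\]
Since $\sum c_j^2=1$, the first term has energy at most $\sum_j\cA_E(\bu_j)$. The squared nodal values of the second are at most $(C_\theta h/H)^2\sum_j|\bu_j|^2$. By the inverse inequality, its energy is at most $\mu\sum_j\cM_{0,E}(\bu_j)$. Therefore $\cA(\bu)\le2\sum_j(\cA+\mu\cM_0)(\bu_j)$, which proves $P^{-1}\ge\cM+\tau\cA$.

For $\bu_j=I_h(\theta_j\bu)$ we have $\sum_j\cM(\bu_j)=\cM(\bu)$ and $\sum_j\cM_0(\bu_j)=\cM_0(\bu)$. The splitting $\bu_j=c_j\bu+I_h((\theta_j-c_j)\bu)$ gives, in the same way, $\sum_j\cA(\bu_j)\le2(\cA+\mu\cM_0)(\bu)$. Thus $P^{-1}\le\cM+4\tau\cA+6\tau\mu\cM_0$.
\end{proof}

\begin{remark}\label{rem:ns}
The proof also gives $P^{-1}\ge2\tau\mu\cM_0$. Testing with $\bu=(q,q)$, $q=x_1-\text{const}$, shows that the smallest non-zero eigenvalue of $P(\cM+\tau\cA)$ is $O(H^2/L^2)$.
\end{remark}

\subsection{The one-sweep scheme}
Let $\beta=1/(1+\tau)$ and $\hat v^n=[\hat\bu^n]$. For $n\ge1$:
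\begin{itemize}
\item {\bf Step 1.} Solve $\hat w^n-\tau R(\hat v^{n-1},\hat w^n)=\hat w^{n-1}$ at each node.
\item {\bf Step 2.} Extrapolate: $\bp^n=2\beta\hat\bu^{n-1}-\beta^2\hat\bu^{n-2}$.
\item {\bf Step 3.} Correct once: $\hat\bu^n=\bp^n+P\operatorname{Res}^n(\bp^n;\hat v^{n-1},\hat w^n)$.
\end{itemize}
Apart from the nodal updates, a time step costs one residual evaluation and one solve per subdomain. The local matrices never change, and only neighboring subdomains communicate.

Put $\delta=1+\partial$. Then $\beta\tau\delta x^n=x^n-\beta x^{n-1}$, so $\hat\bu^n-\bp^n=\beta^2\tau^2\delta^2\hat\bu^n$. Multiplying Step 3 by $P^{-1}$, we see that $\hat\bu$ solves the recursion
\begin{equation}\label{lin}
(\partial[\bu^n],[\bz])_h+\cA(\bu^n,\bz)+\beta^2\tau^2\cG(\delta^2\bu^n,\bz)=(g^n,[\bz])_h\qquad\forall\bz\in V_h^2
\end{equation}
with source $g^n=f^n-\Ion([\bp^n],\hat w^n)$. This recursion is uniquely solvable for every source. The implicit solution satisfies \eqref{lin} with $\cG$ replaced by $0$ and with source $f^n-\Ion(v^n,w^n)$.

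\section{Convergence rate estimate}\label{sec:conv}
We first recall a geometric result.
\begin{proposition}[{\cite[Section 2.1]{EG}}]\label{prop:EG}
For a bounded Lipschitz domain $\omega\subset\R^k$ there are a vector field $X\in C_c^\infty(\R^k;\R^k)$ and $t_0>0$ such that the ball $B(x+tX(x),2t)$ lies in $\omega$ for all $x\in\omega$ and $0<t\le t_0$.
\end{proposition}

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\omega,d,\sigma,K,C_\theta$ and the mesh regularity. Constants $C_T$ may depend in addition on $T$ and $\Lambda$. \emph{None of these constants depends on $L$, $N$, $H$, $h$ or $\tau$.} For a sequence $x$ and a norm $\|\cdot\|_Y$, put $\|x\|_{m,Y}^2=\tau\sum_{n=1}^m\|x^n\|_Y^2$ and
\[
\cE_{m,Y}(x)=\alpha_1\|\delta^2x\|_{m,Y}+\alpha_2\|\delta^3x\|_{m,Y},\qquad
\alpha_1=\frac\tau H,\qquad \alpha_2=\tau^2+\frac{\tau^2}{H^2}.
\]
Every symmetric semidefinite form $\mathcal C$ satisfies
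\begin{equation}\label{tel}
\tau\sum_{n=1}^m\mathcal C(\partial x^n,x^n)\ge\tfrac12\mathcal C(x^m).
\end{equation}
For our Hilbert norms this gives $\|x\|_{m,Y}\le\|\delta x\|_{m,Y}$. Clearly also $\tau\|\delta x\|_{m,Y}\le3\|x\|_{m,Y}$. Hence
\begin{equation}\label{E}
\tau^2\|\delta^2x\|_{m,Y}\le\cE_{m,Y}(x)\le4\tau(1+H^{-2})\|\delta^2x\|_{m,Y}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), $h\le\min(1,H)$, $\tau\le1$ and $\tau\Lambda\le1/2$. Let $(\hat\bu,\hat w)$ be computed by the one-sweep scheme and let $(v,w)$ be the implicit solution.
\begin{itemize}
\item[(i)] \emph{Backward error.} $(\hat v,\hat w)$ is the implicit solution for a perturbed stimulus $f+\eta$. For every $m\ge1$, with constants independent of $m$,
\[
\|\eta\|_{m,V'}\lesssim(1+\Lambda)\,\cE_{m,V}(\hat v),\qquad
\|\nabla(\hat u_e-U\hat v)\|_{m,L^2}\lesssim(\alpha_1+\alpha_2)^{1/2}\|\delta^2\hat v\|_{m,V}.
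\]
\item[(ii)] \emph{Forward error.} Let $m\tau\le T$ and $g=f-\Ion(v,w)$. Then
\begin{equation}\label{fwd}
\max_{n\le m}\big(\|\hat v^n-v^n\|_h+\|\hat w^n-w^n\|_h\big)\le C_T\,\cE_{m,h}(g).
\end{equation}
\item[(iii)] \emph{Bound in terms of the data.} Suppose in addition that $D_i\ge\sigma I$, that $\Ion$ and $R$ have $\Lambda$-Lipschitz derivatives, and that $\|\delta^2f\|_{m,h}\le F_0$. Then the right-hand side of \eqref{fwd} is at most $C_T(F_0+F_0^2)(1+H^{-2})\,\tau$.
\end{itemize}
\end{theorem}

The key estimate concerns the effect of screening the elliptic constraint at distance $r$. For $r>0$ and $v\in V_h$, define $U_rv\in V_h$ by
\[
a(U_rv,q)+r^{-2}(U_rv,q)=-a_i(v,q)\qquad\forall q\in V_h .
\]
\begin{lemma}\label{lem:screen}
Let $\phi=Uv-U_rv$ and $\kappa^2=a(\phi,\phi)+r^{-2}\|U_rv\|^2$. Under (A1) and (A2),
\[
\kappa\le\|v\|_V\qquad\text{and}\qquad\kappa^2\lesssim r^{-1}\|v\|_V^2 .
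\]
\end{lemma}
\begin{proof}
Put $\gamma=r^{-2}U_rv$, so that $\|\gamma\|\le\kappa/r$. We have $a(\phi,q)=(\gamma,q)$ for all $q\in V_h$. The choice $q=1$ shows that $\gamma$ has zero mean, and the choice $q=U_rv$ gives
\begin{equation}\label{kap}
\kappa^2=a(\phi,Uv)=-a_i(v,\phi).
\end{equation}
Thus $\kappa\le\|v\|_V$, and we may assume $r\ge1$.

Let $\psi\in H^1(\Omega)$ solve $a(\psi,q)=(\gamma,q)$ for all $q\in H^1(\Omega)$. Then $\phi$ is a Galerkin approximation of $\psi$. By the Poincar\'e inequality,
\begin{equation}\label{poi}
L^{-1}\|\nabla\psi\|\lesssim\|\gamma\| .
\end{equation}
Let $L_0$ be a large constant depending only on $\omega$. If $L\le L_0$, then \eqref{kap} and \eqref{poi} give $\kappa^2\lesssim\|v\|_V\,\kappa/r$, which suffices. So let $L\ge L_0$, and put
\[
\eps^2=\|\gamma\|\,(\|\gamma\|+\|\nabla\psi\|),\qquad S=\{x\in\Omega:\operatorname{dist}(x',\partial(L\omega))<1\}.
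\]

{\bf Inward translations.}
Regard $\R^k$ as a subspace of $\R^3$. For $y\in\R^k$ with $|y|\le1$, set
\[
\Phi_y(x)=x+X(x'/L)+y,\qquad\psi_y=\psi\circ\Phi_y .
\]
For $0\le t\le1$, the maps $x\mapsto x+t(\Phi_y(x)-x)$ are diffeomorphisms of $\R^3$ with Jacobian matrix $I+O(1/L)$. By Proposition \ref{prop:EG} they map $\Omega$ into itself, and $\Phi_y(\Omega)\subset\Omega\setminus S$. Integration along the segments gives $\|\psi_y-\psi\|\lesssim\|\nabla\psi\|$ and $|D\circ\Phi_y-D|\lesssim1/L$. A change of variables now yields
\[
a(\psi_y,\psi_y)\le a(\psi,\psi)-\int_SD\nabla\psi\cdot\nabla\psi+CL^{-1}\|\nabla\psi\|^2 .
\]
On the other hand,
\[
a(\psi_y,\psi_y)=a(\psi,\psi)+2(\gamma,\psi_y-\psi)+a(\psi_y-\psi,\psi_y-\psi).
\]
Comparing the two and using \eqref{poi}, we obtain
\begin{equation}\label{trans}
\|\nabla(\psi_y-\psi)\|+\|\nabla\psi\|_{L^2(S)}\lesssim\eps .
\end{equation}
By the chain rule and \eqref{poi}, also $\|(\nabla\psi)\circ\Phi_y-\nabla\psi\|\lesssim\eps$.

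{\bf Smoothing.}
Let $\varphi$ be a standard mollifier supported in the unit ball of $\R^k$, and let $\tilde\psi=\int\varphi(y)\psi_y\,dy$. By \eqref{trans}, $\|\nabla(\tilde\psi-\psi)\|\lesssim\eps$. We have $\tilde\psi=\Psi\circ\Phi_0$ with $\Psi(x)=\int\varphi(y)\psi(x+y)\,dy$. For $\alpha\le k$, since $\int\partial_\alpha\varphi=0$,
\[
(\partial_\alpha\nabla\Psi)\circ\Phi_0=-\int\partial_\alpha\varphi(y)\,\big((\nabla\psi)\circ\Phi_y-\nabla\psi\big)\,dy .
\]
As $|\nabla^2\Phi_0|\lesssim L^{-2}$, the chain rule and \eqref{poi} give $\|\nabla'\nabla\tilde\psi\|\lesssim\eps$.

Let $\bar\psi=\tilde\psi$ if $k=3$, and let $\bar\psi$ be the average of $\tilde\psi$ over $x_3$ if $k=2$. In both cases
\begin{equation}\label{bar}
\|\nabla^2\bar\psi\|+\|\nabla\bar\psi\|_{L^2(S)}+L^{-1}\|\nabla\bar\psi\|\lesssim\eps .
\end{equation}
We claim that
\begin{equation}\label{flux}
|a_\star(\bar\psi,z)|\lesssim\eps\,\big(\|z\|+a_\star(z,z)^{1/2}\big)\qquad\forall z\in H^1(\Omega),\quad\star\in\{i,e\}.
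\end{equation}
Write $z=\chi z+(1-\chi)z$ with $\chi=\min\{1,\operatorname{dist}(x',\partial(L\omega))\}$. By (A2), the field $D_\star\nabla\bar\psi$ takes values in $\R^k$. We may therefore integrate $a_\star(\bar\psi,\chi z)$ by parts in $x'$, with no boundary term. By (A2) and \eqref{bar}, the result is $O(\eps\|z\|)$. The function $(1-\chi)z$ vanishes outside $S$, so its contribution is at most $\|\nabla\bar\psi\|_{L^2(S)}(a_\star(z,z)^{1/2}+\|z\|)$. This proves \eqref{flux}.

If $k=2$, the function $e=\tilde\psi-\bar\psi$ has zero average in $x_3$, so $\|e\|\le d\|\nabla e\|$. By \eqref{flux},
\[
a(e,e)=a(\tilde\psi-\psi,e)+(\gamma,e)-a(\bar\psi,e)\lesssim\eps\|\nabla e\| .
\]
Hence $\|\nabla(\psi-\bar\psi)\|\lesssim\eps$ for both values of $k$.

{\bf Return to the finite element space.}
C\'ea's lemma, \eqref{bar} and $h\le1$ give
\[
\|\nabla(\psi-\phi)\|\lesssim\|\nabla(\psi-I_h\bar\psi)\|\lesssim\eps .
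\]
By \eqref{kap} and \eqref{flux},
\[
\kappa^2=-a_i(v,\phi-\bar\psi)-a_i(v,\bar\psi)\lesssim\eps\|v\|_V .
\]
Moreover $\|\nabla\psi\|\lesssim\kappa+\eps$, so that $\eps^2\lesssim r^{-1}\kappa(\kappa+\eps)$. Since $r\ge1$, this implies $\eps\lesssim r^{-1/2}\kappa$, and the lemma follows.
\end{proof}

Testing \eqref{lin} with $\cH z$ and using \eqref{ell}, we find that $v=[\bu]$ satisfies
\begin{equation}\label{def}
(\partial v^n,z)_h+\ell(v^n,z)=(g^n-\eta_0^n,z)_h,\qquad
(\eta_0^n,z)_h:=\beta^2\tau^2\cG(\delta^2\bu^n,\cH z).
\end{equation}
The next lemma bounds the defect $\eta_0$ by the transmembrane potential alone.

\begin{lemma}\label{lem:def}
Let $\bu$ solve \eqref{lin} with an arbitrary source, and let $v=[\bu]$. For all $m\ge1$,
\[
\|\eta_0\|_{m,V'}\lesssim\cE_{m,V}(v),\qquad
\|\nabla(u_e-Uv)\|_{m,L^2}\lesssim(\alpha_1+\alpha_2)^{1/2}\|\delta^2v\|_{m,V}.
\]
\end{lemma}
\begin{proof}
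Pass to the formal power series $\sum_nx^n\zeta^n$ and extend all forms sesquilinearly. Then $\delta$ becomes multiplication by $s=1+(1-\zeta)/\tau$. Let $|\zeta|\le1$, so that $\operatorname{Re}s\ge1$, and define
\[
t=\beta\tau|s|,\qquad b=\cA+\beta^2\tau^2s^2\cG,\qquad|\by|_t^2=\cA(\by)+t^2\cG(\by).
\]
On $\mathbf V_0$ we have $\cA+\cG=\tau^{-1}P^{-1}$, so $|\cdot|_t$ is a norm there. Taking the real part of $\bar s\,b(\by,\by)=\bar s\cA(\by)+st^2\cG(\by)$ gives
\begin{equation}\label{sect}
|\by|_t^2\le|s|\,|b(\by,\by)| .
\end{equation}
Hence, for each complex $v\in V_h$, the problem
\begin{equation}\label{freq}
[\bu]=v,\qquad b(\bu,\by)=0\quad\forall\by\in\mathbf V_0
\end{equation}
has a unique solution. The solution operator is rational in $\zeta$ and has no pole in the closed unit disk. Testing \eqref{lin} with elements of $\mathbf V_0$ shows that this operator maps the series of $v^n$ to the series of $\bu^n$.

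Fix $\zeta$, and let $\bu$ and $v$ satisfy \eqref{freq}. Choose $r=H/t$, put $\cH_rv=(v+U_rv,U_rv)$, and define
\[
Q(v)^2=\cA(\cH v-\cH_rv)+t^2\cG(\cH_rv).
\]
In the notation of Lemma \ref{lem:screen}, $\cH v-\cH_rv=(\phi,\phi)$ and $\cA(\cH_rv)=\ell(v,v)+a(\phi,\phi)\le2\|v\|_V^2$. By \eqref{G} and that lemma,
\begin{equation}\label{Q}
Q(v)^2\lesssim\kappa^2+(t^2+r^{-2})\|v\|_V^2\lesssim(\alpha_1|s|+\alpha_2|s|^2)\|v\|_V^2 .
\end{equation}
Let $\by=\bu-\cH_rv\in\mathbf V_0$. Since $b(\bu,\by)=0$ and $\cA(\cH v,\by)=0$,
\[
b(\by,\by)=\cA(\cH v-\cH_rv,\by)-\beta^2\tau^2s^2\cG(\cH_rv,\by).
\]
The right-hand side has modulus at most $Q(v)|\by|_t$, so \eqref{sect} gives $|\by|_t\le|s|Q(v)$. By the triangle inequality,
\begin{equation}\label{half}
\big(\cA(\bu-\cH v)+t^2\cG(\bu)\big)^{1/2}\le2|s|Q(v).
\end{equation}
Now use \eqref{freq} with the test function $\cH z-\cH_rz\in\mathbf V_0$. This gives
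\[
\beta^2\tau^2s^2\cG(\bu,\cH z)=\beta^2\tau^2s^2\cG(\bu,\cH_rz)-\cA(\bu-\cH v,\cH z-\cH_rz).
\]
By \eqref{half}, the modulus of this expression is at most $2|s|Q(v)Q(z)$. By \eqref{Q}, the transfer function from $v$ to $\eta_0$ therefore has norm, from $V$ to $V'$, at most
\[
C(\alpha_1|s|^2+\alpha_2|s|^3)\le\sqrt2\,C\,|\alpha_1s^2+\alpha_2s^3| .
\]
The last inequality holds because $\operatorname{Re}s>0$.

Thus $\eta_0$ is obtained from the sequence $x=\alpha_1\delta^2v+\alpha_2\delta^3v$ by a causal convolution whose transfer function is analytic and uniformly bounded on the closed unit disk. Setting $x^n=0$ for $n>m$ does not change $\eta_0^1,\dots,\eta_0^m$. Parseval's identity then gives $\|\eta_0\|_{m,V'}\lesssim\|x\|_{m,V}\le\cE_{m,V}(v)$. The second estimate follows in the same way, because \eqref{Q} and \eqref{half} give $\|\nabla(u_e-Uv)\|\lesssim(\alpha_1+\alpha_2)^{1/2}|s|^2\|v\|_V$.
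\end{proof}

\begin{lemma}\label{lem:stab}
Let $\bu$ solve \eqref{lin}, with $\cG$ as in Lemma \ref{lem:P} or with $\cG=0$, and let $v=[\bu]$. If $m\tau\le T$, then
\[
\max_{n\le m}\|v^n\|_V+\|\partial v\|_{m,h}\lesssim(1+T)\|g\|_{m,h}.
\]
\end{lemma}
\begin{proof}
Test with $\delta\bu^n$ and sum over $n$. By \eqref{tel}, the term with $\cG$ is non-negative, and
\[
\|\partial v\|_{m,h}^2+\tfrac12\|v^m\|_h^2+\tfrac12\cA(\bu^m)\le\|g\|_{m,h}\|\delta v\|_{m,h}\le(1+T)\|g\|_{m,h}\|\partial v\|_{m,h}.
\]
The same holds for every smaller $m$, and $\cA(\bu^m)\ge\frac\sigma2a_i(v^m,v^m)$.
\end{proof}
The recursion has constant coefficients, so Lemma \ref{lem:stab} also applies to the time differences of $v$ and $g$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\bf Part (i).} By \eqref{def}, the pair $(\hat v,\hat w)$ satisfies \eqref{red} with stimulus $f+\eta$, where
\[
\eta=\Ion(\hat v,\hat w)-\Ion([\bp],\hat w)-\eta_0 .
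\]
Since $\hat v-[\bp]=\beta^2\tau^2\delta^2\hat v$, both bounds follow from Lemma \ref{lem:def} and \eqref{E}.

{\bf Part (ii).} Write $\cE=\cE_{m,h}(g)$. Let $\tilde\bu$ solve \eqref{lin} with the source $g=f-\Ion(v,w)$ of the implicit solution, and let $\tilde v=[\tilde\bu]$. By Lemmas \ref{lem:def} and \ref{lem:stab}, its defect satisfies $\|\eta_0\|_{m,V'}\le C_T\cE$. The difference $e=\tilde v-v$ solves
\[
(\partial e^n,z)_h+\ell(e^n,z)=-(\eta_0^n,z)_h .
\]
Put $Z^2=\max_{n\le m}\|e^n\|_h^2+\tau\sum_{n\le m}\ell(e^n,e^n)$. Testing with $e^n$ and using \eqref{ell} gives $Z^2\le3\|\eta_0\|_{m,V'}\|e\|_{m,V}\le C_T\cE Z$. Hence $Z\le C_T\cE$.

Let $E_n=\max_{j\le n}\|\hat v^j-v^j\|_h$. Subtracting the gating equations and using $\tau\Lambda\le1/2$, we get $\|\hat w^n-w^n\|_h\le C_TE_{n-1}$. Also
\[
\|v^n-[\bp^n]\|_h\le\tau^2\|\delta^2v^n\|_h+3E_{n-1},
\]
and $\tau^2\|\delta^2v\|_{m,h}\le C_T\cE$ by Lemma \ref{lem:stab} and \eqref{E}. The sequence $\hat\bu-\tilde\bu$ solves \eqref{lin} with source $\Ion(v,w)-\Ion([\bp],\hat w)$. Lemma \ref{lem:stab} therefore gives
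\[
E_n^2\le C_T\cE^2+C_T\tau\sum_{j<n}E_j^2\qquad(n\le m).
\]
The discrete Gronwall lemma proves \eqref{fwd}.

{\bf Part (iii).} By \eqref{E}, it suffices to bound $g$, $\partial g$ and $\partial^2g$ in $\|\cdot\|_{m,h}$. The corresponding norms of $f$ are $O(F_0)$. Testing \eqref{red} with $v^n$, and its time difference with $\partial v^n$, gives
\[
\|v^n\|_h\le\|v^{n-1}\|_h+\tau\|g^n\|_h,\qquad\|\partial v^n\|_h\le\|\partial v^{n-1}\|_h+\tau\|\partial g^n\|_h .
\]
At each node, for $j=0,1$,
\begin{equation}\label{nod}
|\partial^jg^n|\le|\partial^jf^n|+\Lambda(|\partial^jv^n|+|\partial^jw^n|),\qquad
|\partial^{j+1}w^n|\le\Lambda(|\partial^jv^{n-1}|+|\partial^jw^n|).
\end{equation}
Gronwall's lemma yields $\|g\|_{m,h}+\|\partial g\|_{m,h}+\|\partial^2w\|_{m,h}\le C_TF_0$. Lemma \ref{lem:stab} then gives
\[
\max_{n\le m}\big(\|v^n\|_V+\|\partial v^n\|_V\big)+\|\partial^2v\|_{m,h}\le C_TF_0 .
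\]
Since $D_i\ge\sigma I$, the $V$ norm controls the $H^1$ norm. The domains satisfy a cone condition uniformly in $L$, so the embedding $H^1(\Omega)\subset L^4(\Omega)$ is uniform. Thus $v^n$ and $\partial v^n$ are bounded by $C_TF_0$ in the lumped $L^4$ norm. By \eqref{nod}, so are $w^n$ and $\partial w^n$. Finally, with $y=(v,w)$, Taylor's formula at $y^{n-1}$ gives
\[
|\partial^2\Ion(y^n)|\lesssim\Lambda\big(|\partial^2y^n|+|\partial y^n|^2+|\partial y^{n-1}|^2\big).
\]
Hence $\|\partial^2g\|_{m,h}\le C_T(F_0+F_0^2)$.
\end{proof}

\begin{remark}
The preconditioner entered only through Lemma \ref{lem:P}. Let $\mathcal K=\cM+\tau(\cA+H^{-2}\cM_0)$, and let $P$ be any symmetric matrix with $\mathcal K\le P^{-1}\le C_P\mathcal K$. Then $0\le\cG\le C_P\mathcal K/\tau$. Estimate \eqref{Q} holds with a factor $C_P$ and with $\alpha_2+\tau$ in place of $\alpha_2$, and so do parts (i) and (ii). One such $P$ is the BDDC deluxe preconditioner for $\mathcal K$ with an \emph{empty} primal space, divided by an upper bound $C_P$ for the eigenvalues of the preconditioned operator.
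\end{remark}

\section{Lower bounds for nearest-neighbor algorithms}\label{sec:low}
Let $\Omega_L=(-L,L)^2\times(0,d)$, let $D_i,D_e$ be constant and positive definite, and let $\Ion=0$. Fix $\vartheta\in C_c^\infty(0,T)$ with $\vartheta\ge0$, $\vartheta\ne0$. For smooth $F$, let $v_F$ be the transmembrane potential at time $T$ of the solution of \eqref{bido} with $f=\vartheta(t)F(x)$.

An \emph{algorithm of range $\rho$} is any map $F\mapsto\mathcal S(F)\in L^2(\Omega_L)$ such that $\mathcal S(F)$ and $\mathcal S(F')$ agree at distance greater than $\rho$ from the support of $F-F'$. It may be non-linear, use any discretization, and depend in any way on the domain and the conductivities. Define
\[
\operatorname{Err}(\rho,L)=\inf_{\mathcal S\text{ of range }\rho}\ \sup_{\|F\|\le1}\|\mathcal S(F)-v_F\| .
\]
A method that takes $T/\tau$ steps, each with a bounded number of exchanges between neighboring subdomains, has range $O(HT/\tau)$. The one-sweep scheme is an example.

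\begin{theorem}\label{thm:low}
In each of the following cases there is $c>0$, depending only on $D_i,D_e,d,T,\vartheta$, such that the stated bound holds for all $\rho\ge1$.
\begin{itemize}
\item[(a)] If $e_3$ is an eigenvector of $D_i$ and $D_e$, and $D_ie_2$ is not parallel to $D_ee_2$, then
\[
\liminf_{L\to\infty}\operatorname{Err}(\rho,L)\ge c/\rho .
\]
\item[(b)] If $D_ie_3$ is not parallel to $D_ee_3$, then
\[
\liminf_{L\to\infty}\operatorname{Err}(\rho,L)\ge c .
\]
\end{itemize}
\end{theorem}

Suppose that $D_i$ and $D_e$ share their principal axes and have three distinct conductivity ratios, as do the tensors in \cite[Table 1]{HPS}. Then $D_in$ is parallel to $D_en$ exactly when $n$ is a principal axis. Case (a) occurs when one axis is normal to the wall and the other two are oblique to the lateral faces; (A1)--(A3) then hold. Case (b) occurs when no axis is normal to the wall.

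\begin{proof}
If the supports of $F$ and $G$ are more than $\rho$ apart, then $\mathcal S(F)=\mathcal S(-F)$ on the support of $G$. Since $v_{-F}=-v_F$, it follows that
\begin{equation}\label{pair}
\operatorname{Err}(\rho,L)\ge|(v_F,G)|/(\|F\|\,\|G\|).
\end{equation}
We construct such $F$ and $G$ with bounded supports.

{\bf Passage to an unbounded domain.}
In case (a), we translate the slab so that the face $x_2=-L$ becomes $x_2=0$, and we take data independent of $x_3$. The solution is then independent of $x_3$, and the cross-sections increase to a half-plane. In case (b), the domains increase to $\R^2\times(0,d)$.

The energy estimate bounds $v$ in $H^1(0,T;L^2)$ and $\nabla u_{i,e}$ in $L^2(0,T;L^2)$, uniformly in $L$. Every weak limit satisfies $v(0)=0$ and
\[
(\partial_tv,z)+a_i(v+u_e,z)=\vartheta\,(F,z),\qquad a(u_e,q)+a_i(v,q)=0
\]
for all $z,q\in H^1$ with bounded support. On both limit domains, the gradients of such $q$ are dense among all square-integrable gradients. To see this, truncate $q$ and multiply it by a logarithmic cutoff in the two unbounded variables. The energy identity therefore holds for the limit problem, whose solution is thus unique. Hence $(v_F,G)$ converges to its value on the limit domain, where we work from now on.

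{\bf Fourier transform.}
A linear change of variables gives $D=I$ and turns the domain into $\R^\nu\times J$, with coordinates $(x',y)$. In case (a), $\nu=1$ and $J=(0,\infty)$. In case (b), $\nu=2$ and $J=(0,d_0)$. Norms and distances change by bounded factors, and the two conormal vectors remain non-parallel. Consequently
\[
D_i=c_0I+N_0,\qquad N_0=\begin{pmatrix}*&b\\b^T&0\end{pmatrix},\qquad0<c_0<1,\qquad0\ne b\in\R^\nu .
\]
Take the unitary Fourier transform in $x'$. For $\xi\ne0$, let $\nabla_\xi V=(i\xi V,V')$, and let $\Pi_\xi$ be the $L^2(J)$-orthogonal projection onto $\nabla_\xi H^1(J)$. Eliminating $u_e$ leaves, for each $\xi$, a parabolic equation on $J$ with the non-negative form
\[
\ell_\xi(V,Z)=(D_i\nabla_\xi V,\nabla_\xi Z)-(\Pi_\xi D_i\nabla_\xi V,D_i\nabla_\xi Z)=(B_0\nabla_\xi V,\nabla_\xi Z)-n_\xi(V,Z).
\]
Here $B_0=c_0(1-c_0)I+(1-2c_0)N_0$ and $n_\xi(V,Z)=(\Pi_\xi N_0\nabla_\xi V,\Pi_\xi N_0\nabla_\xi Z)$. The term with $B_0$ is a polynomial in $\xi$, with value $\ell_0(V,Z)=c_0(1-c_0)(V',Z')$ at $\xi=0$.

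Equip $H^1(J)$ with the norm $\|\nabla_\xi q\|$. Then $n_\xi(V,Z)$ is the inner product, in the dual space, of the functionals $q\mapsto(N_0\nabla_\xi V,\nabla_\xi q)$ and $q\mapsto(N_0\nabla_\xi Z,\nabla_\xi q)$. We have $N_0\nabla_\xi V=(bV',0)+O(|\xi||V|)$. An integration by parts gives
\[
(N_0\nabla_\xi V,\nabla_\xi q)=-i(b\cdot\xi)\,V\bar q\,\big|_{\partial J}+O\big(|\xi|\,\|V\|\,\|\nabla_\xi q\|\big).
\]
In case (a), the functional $q\mapsto q(0)$ has norm $|\xi|^{-1/2}$. In case (b), $q(0)$ and $q(d_0)$ differ from the mean of $q$ by $O(\|q'\|)$, and the mean has norm $(d_0|\xi|^2)^{-1/2}$. Therefore, for $|\xi|\le1$ and as forms on $H^1(J)$ with its usual norm,
\begin{equation}\label{nxi}
\begin{aligned}
&\text{(a)}\quad n_\xi=b^2|\xi|\,\Gamma\otimes\Gamma+O(|\xi|^{3/2}),&&\Gamma V=V(0),\\
&\text{(b)}\quad n_\xi=\frac{(b\cdot\xi)^2}{d_0|\xi|^2}\,\Gamma\otimes\Gamma+O(|\xi|),&&\Gamma V=V(d_0)-V(0),
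\end{aligned}
\end{equation}
where $(\Gamma\otimes\Gamma)(V,Z)=\Gamma V\,\overline{\Gamma Z}$.

{\bf The response is singular at $\xi=0$.}
In case (a), fix $p\in C_c^\infty(J)$ with $p\ge0$, $p\ne0$. In case (b), let $p(y)=\cos(\pi y/d_0)$. For a bounded form $\mathfrak l$ on $H^1(J)$ satisfying G\aa rding's inequality, put $M(\mathfrak l)=(V(T),p)$, where
\[
(\partial_tV,Z)+\mathfrak l(V,Z)=\vartheta\,(p,Z)\quad\forall Z\in H^1(J),\qquad V(0)=0 .
\]
By Lions' theorem, the operator on the left is an isomorphism onto $L^2(0,T;H^1(J)')$. A Neumann series shows that $M$ is analytic in $\mathfrak l$. Let $V_0$ be the solution for $\ell_0$, and let $Z_0$ be the solution for $\ell_0$ with zero source and initial value $p$. By Duhamel's formula, the derivative of $M$ at $\ell_0$ in the direction $-\Gamma\otimes\Gamma$ is
\[
M'=\int_0^T\Gamma V_0(t)\,\Gamma Z_0(T-t)\,dt>0 .
\]
Positivity holds in case (a) because the Neumann heat kernel is positive. It holds in case (b) because $p$ is an eigenfunction with $\Gamma p\ne0$. Also $|M(\ell_\xi)|\le\|\vartheta\|_{L^1}\|p\|^2$ for all $\xi$, since $\ell_\xi\ge0$.

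In case (a), \eqref{nxi} and this bound give, for all $\xi\in\R$ and some constants $M_0,M_1$,
\[
M(\ell_\xi)=M_0+M_1\xi+\mathfrak m(\xi)+O(|\xi|^{3/2}),\qquad\mathfrak m(\xi):=M'b^2|\xi| .
\]
In case (b), as $\lambda\to\infty$,
\[
M(\ell_{\xi/\lambda})\to\mathfrak m(\xi):=M\Big(\ell_0-\frac{(b\cdot\xi)^2}{d_0|\xi|^2}\,\Gamma\otimes\Gamma\Big).
\]
The limit forms satisfy G\aa rding's inequality by the trace inequality. This function $\mathfrak m$ is bounded and continuous away from the origin. It is not constant, because $M'\ne0$ and $(b\cdot\xi)^2/|\xi|^2$ takes all values in $[0,|b|^2]$.

{\bf Choice of the data.}
In both cases $\mathfrak m$ is not a polynomial, so its inverse Fourier transform is not supported at the origin. Hence there are real $\varphi_1,\varphi_2\in C_c^\infty(\R^\nu)$ with disjoint supports and
\[
\gamma_0:=\int\mathfrak m\,\hat\varphi_1\overline{\hat\varphi_2}\,d\xi\ne0 .
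\]
Let $F=\lambda^{-\nu/2}\varphi_1(x'/\lambda)p(y)$ and $G=\lambda^{-\nu/2}\varphi_2(x'/\lambda)p(y)$. Their norms do not depend on $\lambda$, the distance between their supports is proportional to $\lambda$, and
\[
(v_F,G)=\int M(\ell_{\xi/\lambda})\,\hat\varphi_1\overline{\hat\varphi_2}\,d\xi .
\]
In case (a), the polynomial $M_0+M_1\xi/\lambda$ contributes nothing, because the supports are disjoint. Thus $(v_F,G)=\gamma_0/\lambda+O(\lambda^{-3/2})$. In case (b), $(v_F,G)\to\gamma_0$ by dominated convergence. Taking $\lambda=C\rho$ with $C$ large and using \eqref{pair} proves both bounds.
\end{proof}

\begin{remark}
With $\rho$ of order $HT/\tau$, part (a) gives an error of at least $c\,\tau/H$ on large slabs. Raising the order of the time integrator therefore cannot help a nearest-neighbor method. Nor can $\alpha_1=\tau/H$ in \eqref{fwd} be replaced by $o(\tau/H)$. To see this, fix a small ratio $\tau/H$, then a large $L$ and the two stimuli $\pm\vartheta F$ above. Let $h,\tau\to0$ at this ratio. The implicit solution converges to $\pm v_F$, while $\alpha_2\to(\tau/H)^2$.
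\end{remark}

\section{Conclusions}
Under (A1)--(A3), with a membrane current that is regular in time, one local Schwarz sweep per step reproduces the decoupled implicit Bidomain solution to first order on a fixed time interval, however many subdomains there are. The slabs of Theorem \ref{thm:low} show what long-range communication is needed for: a higher order of accuracy in case (a), and uniform convergence itself in case (b).

The results have the following limits. The forward error constant grows with the final time through Gronwall's lemma. The extracellular field is controlled only to order one half. The ionic current is evaluated at the extrapolated potential, and the analysis requires $\tau\Lambda\le1/2$. Purely extracellular stimuli and lateral conductivity jumps, such as scars, are not covered. We report no numerical experiments, so the size of the constants and the running times against BDDC and FETI-DP remain to be measured.

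\end{document}
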